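# Finding Unions of Tree Patterns Consistent with Examples over Any Alphabet Using Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding at most $k$ tree patterns whose languages cover given positive examples and avoid given negative ones. Ishizaka, Arimura and Shinohara solved it for $k=2$ in polynomial time with membership queries, and their later learning algorithm handles larger $k$. Both results need an alphabet $\Sigma$ with more than $k$ symbols. We remove this requirement. First, for every fixed finite alphabet, we solve the problem with membership queries in time $2^{O(k^3\log k)}n^{O(1)}$, where $n$ is the input size. Next, when $k$ and $\Sigma$ are both part of the input, we solve it in polynomial time whenever $k-|\Sigma|$ is bounded above by a constant. Unless P = NP, this constant cannot be replaced by $|\Sigma|^\varepsilon$ for any $\varepsilon>0$. It also follows that, for each fixed $k$, unions of $k$ tree pattern languages are exactly learnable in polynomial time over every finite alphabet.

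## 1 Introduction

A learner that has to explain its data by a hypothesis of a prescribed form faces a consistency problem. We consider the hypothesis space $\mathcal{TP}^k$ of sets of at most $k$ tree patterns, that is, first order terms. Its consistency problem is NP-complete for every $k\ge2$ [10]. Ishizaka, Arimura and Shinohara [10] showed that queries overcome this hardness for $k=2$ and $|\Sigma|\ge3$. Their algorithm asks membership queries of an oracle that answers according to a smallest consistent hypothesis.

The closest later result is due to Arimura, Ishizaka and Shinohara [4], who learn $\mathcal{TP}^k$ from equivalence and membership queries in time polynomial in $k$ and the example size. Answering the equivalence queries from the given examples solves the consistency problem. A related result on ordered forests appears in [3]. The algorithms of [4, 10] rest on *compactness*: if $|\Sigma|>k$, a pattern whose language is covered by $k$ patterns is an instance of one of them. Compactness can fail as soon as $k=|\Sigma|$. For a given finite alphabet, these algorithms therefore handle only finitely many values of $k$. Query algorithms that work without compactness are known for $k$-term DNF [1, 5, 6], but they do not deal with repeated variables ranging over trees.

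In this paper we work beyond compactness. Let $r\ge2$ bound the arities. First, we solve the consistency problem over any alphabet in time $(kr)^{O(k^3)}n^{O(1)}$, where the exponent of $n$ is an absolute constant. Here the oracle may follow any consistent hypothesis in $\mathcal{TP}^k$, smallest or not. Next, with the oracle of [10], we obtain polynomial time for all $k\le|\Sigma|+d$, for each fixed $d$. Both algorithms are described with subset queries, which are then simulated by membership queries (Theorem 20). In the other direction, the range $k\le|\Sigma|+|\Sigma|^\varepsilon$ is NP-hard even with membership queries (Theorem 5).

We borrow several ideas. Merging examples by least generalizations comes from [4]. Counting the neighbors of a point covered by only one term is familiar from DNF learning [5]. We also use iterative compression [12], and hashing in the manner of color-coding [2].

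## 2 Preliminaries

Let $\Sigma$ be a finite set of function symbols containing a constant $a$. We put $s=|\Sigma|$, assume $s\ge2$, and let $r\ge2$ be an upper bound on the arities. A *tree pattern*, or *pattern*, is a term built from $\Sigma$ and variables. We write $q\preceq p$ if $q$ is an instance of $p$. The set of ground instances of $p$ is $L(p)$, and $L(H)=\bigcup_{p\in H}L(p)$. For $c\in\Sigma$, we put $\hat c=c(a,\dots,a)$ and $c^*=c(Z_1,\dots,Z_m)$, where the $Z_i$ are distinct fresh variables.

A *position* is a string of argument indices. The subterm of $p$ at position $\alpha$ is $p|_\alpha$, and its outermost symbol is $p(\alpha)$. According to this symbol, $\alpha$ is a *function position* or a *variable position*. The outermost symbol of a non-variable pattern is its *functor*.

The least generalization of a finite set $S$ of patterns is denoted by $lg(S)$. By convention, $lg(\emptyset)$ has the empty language and is omitted from hypotheses.

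**Proposition 1 ([11, 13]).** *The pattern $lg(\{u_1,\dots,u_l\})$ is computed in polynomial time as follows. If all $u_i$ have the same functor, keep it and recurse on the arguments. Otherwise output a variable named by the list $(u_1,\dots,u_l)$.*

**Proposition 2 ([7]).** *For a finite set $U$ and an integer $N\ge2$, one can list in time polynomial in $|U|+N$ a family $\mathcal H(U,N)$ of maps $U\to\mathbb Z_N$ such that any two distinct elements of $U$ collide under at most a fraction $1/N$ of the maps.*

A *witness* for a ground term $t$ against a pattern $p$ is one of the following:

- (W1) a position $\alpha$ of $t$ that is a function position of $p$, with $t(\alpha)\ne p(\alpha)$;
- (W2) two positions $\alpha=\alpha_0\gamma$ and $\beta=\beta_0\gamma$ of $t$ with $t(\alpha)\ne t(\beta)$, where $p$ has the same variable at $\alpha_0$ and $\beta_0$.

**Lemma 3.** *Every ground $t\notin L(p)$ has a witness against $p$. Any ground term with the same symbols as $t$ at the witness positions lies outside $L(p)$.*

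*Proof.* If there is no witness (W1), then all positions of $p$ are positions of $t$. Matching can then fail only because two occurrences of a variable face different subterms. A topmost disagreement between these subterms gives (W2). The second claim is immediate. □

## 3 Consistency problem

An instance consists of $\Sigma$, $k$, and disjoint finite sets $T,F$ of ground terms. Its size $n$ is $s+r$ plus the number of symbol occurrences in $T\cup F$. A set $H$ of patterns is *consistent* if $T\subseteq L(H)$ and $F\cap L(H)=\emptyset$. To *solve* the instance is to output a consistent member of $\mathcal{TP}^k$, or "Fail" if there is none. Since $T$ itself is consistent, we may assume $k<|T|$.

A *membership oracle* for $H$ tells whether a given ground term is in $L(H)$. A *subset oracle* tells whether $L(q)\subseteq L(H)$ for a given pattern $q$. As in [10], an oracle is *minimally consistent* if $H$ is a consistent set of least cardinality.

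We first show that such an oracle does not make the problem easy for all $k$. It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [8]. Let such a graph have parts $V_1,V_2,V_3$ and edge set $E$, where $|E|$ is a positive multiple of 3. The *color* of an edge is the index of the part it misses.

Let $\Sigma$ contain constants $1,2,3$ and a binary symbol $f$, and put $\Sigma'=\Sigma-\{1,2,3\}$. We use vectors with a coordinate $0$ and one coordinate for each vertex, encoded as terms $f(u_0,f(u_1,\dots f(u_m,1)\dots))$. Define the following vectors.

- For $e\in E$, the vector $x_e$ has entry $j$ at an end of $e$ lying in $V_j$, and the color of $e$ at all other coordinates.
- For $u\in e$, the vector $z_{e,u}$ is $x_e$ with the entry at $u$ changed to the color of $e$.
- For $c\in\Sigma$, the vector $y_c$ has $\hat c$ at coordinate 0 and $2$ elsewhere.

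Put
$$T=\{x_e\mid e\in E\}\cup\{y_c\mid c\in\Sigma'\},\qquad F=\{z_{e,u}\mid u\in e\in E\}\cup\{y_1\},\qquad k=s-3+|E|/3.$$
Let $L_0$ consist of all $x_e$ and all ground vectors whose entry 0 has its functor in $\Sigma'$. Then $T\subseteq L_0$. Also $F\cap L_0=\emptyset$, since each $x_e$ has all of $1,2,3$ among its entries, while a member of $F$ uses just two of these constants.

**Lemma 4.** *Every consistent set has at least $k$ members, and one with exactly $k$ members yields a partition of $E$ into triangles. If such a partition exists, then $L_0=L(H)$ for some $H\in\mathcal{TP}^k$.*

*Proof.* Let $L(p)\cap F=\emptyset$. Suppose that $L(p)$ contains $y_c$, $c\in\Sigma'$, and another member of $T$. Their least generalization has a variable at coordinate 0 that occurs nowhere else. Hence $y_1\in L(p)$, a contradiction. So the vectors $y_c$ require $s-3$ patterns that cover no $x_e$.

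Suppose that $x_e,x_{e'}\in L(p)$. The entry of $x_e$ at $u\in e$ occurs at no other coordinate of $x_e$. If the two vectors differed at $u$, the same argument would give $z_{e,u}\in L(p)$. Thus they agree at both ends of $e$. If $e$ and $e'$ have the same color, this forces $e=e'$. Otherwise they share their end in the part that both meet. So $p$ covers at most three edges, and covers three only if they form a triangle. This proves the first sentence.

Given a partition, take for each triangle the vector with entry $j$ at its vertex in $V_j$ and a single variable $X$ everywhere else. For $X=1,2,3$ its instances are the $x_e$ of the three edges. All its other instances have a functor from $\Sigma'$ at coordinate 0. For each $c\in\Sigma'$, add the vector with $c^*$ at coordinate 0 and distinct variables elsewhere. These $k$ patterns define $L_0$. □

**Theorem 5.** *Let $k$ be part of the input and let $\varepsilon>0$. Unless* P = NP, *no polynomial time algorithm solves the consistency problem with every minimally consistent membership oracle. This holds for the fixed alphabet $\{1,2,3,f\}$, and also for the instances with $k\le s+s^\varepsilon$.*

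*Proof.* Use the instance above. For the second claim, add constants until $s\ge|E|^{1/\varepsilon}$. Run the supposed algorithm up to its time bound, answering queries according to $L_0$. Accept if it outputs a consistent member of $\mathcal{TP}^k$. If a triangle partition exists, the simulated oracle is minimally consistent by Lemma 4, so we accept. Otherwise no such output exists. □

## 4 Polynomial time algorithms using queries

We stop each algorithm when its stated time bound expires, and return "Fail" unless it has produced a consistent member of $\mathcal{TP}^k$. This gives the right answer whenever there is no solution. Hence we assume from now on that the oracle answers according to a consistent set $H$ with $|H|\le k$. Minimality of $H$ is needed only for the algorithm of Section 4.4.

### 4.1 Subset queries and valid patterns

A pattern $q$ is *valid* if $L(q)\subseteq L(H)$. One subset query decides validity. Valid patterns avoid $F$, so it suffices to cover $T$ by $k$ of them. A valid pattern is *spurious* if it is not an instance of any member of $H$. For example, over $\Sigma=\{a,f\}$, the pattern $f(X,X)$ is spurious for $H=\{f(a,Y),\,f(X,f(Y,Z))\}$.

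The procedure *Merge*, essentially from [4], starts with $K=T$. As long as two members of $K$ have a valid least generalization, it replaces them by that generalization.

**Lemma 6.** *In polynomial time, Merge returns a set $K$ of valid patterns covering $T$. Either $|K|\le k$, or $K$ contains a spurious pattern.*

*Proof.* Each step decreases $|K|$. At the end, no two members of $K$ are instances of the same member of $H$. □

### 4.2 Covers of a tree pattern

A *tuple for $q$* is a family $z=(z_X)$ of patterns indexed by the variables of $q$. Substituting it into $q$ gives $q[z]$. We regard a tuple as a pattern with a dummy root, which is not counted as a position.

If $L(p)$ meets $L(q)$, rename $p$ and $q$ apart and let $\sigma$ be their most general unifier. The tuple $P=(X\sigma)_X$ for $q$ is the *trace* of $p$ on $q$. We have $q[P]\preceq p$, and for ground $z$,
$$q[z]\in L(p)\iff z\in L(P).$$
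A position of a tuple is *bound* if it carries a function symbol or a variable that occurs more than once in the tuple. The *weight* of a tuple is its number of bound positions. If the trace has weight 0, then $q\preceq p$.

A *flip* $(\gamma,c)$ of a ground tuple $z$, where $c\ne z(\gamma)$, replaces $z|_\gamma$ by $\hat c$.

**Lemma 7.** *Let $z\notin L(P)$. If the results of two distinct flips $(\gamma,c)$ and $(\gamma',c')$ of $z$ lie in $L(P)$, then $\gamma\ne\gamma'$, $c=z(\gamma')$ and $c'=z(\gamma)$. At most two flips of $z$ have their results in $L(P)$.*

*Proof.* The least generalization of the two results is an instance of $P$, so it does not have $z$ as an instance. If $\gamma$ were a prefix of $\gamma'$, possibly equal to it, this generalization would be $z$ with one variable at $\gamma$. Hence $\gamma$ and $\gamma'$ are incomparable. The generalization is then $z$ with variables named $(\hat c,z|_\gamma)$ and $(z|_{\gamma'},\hat c')$ at these positions. The two variables must coincide, which gives the first claim.

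For three flips $(\gamma_i,c_i)$ we would get $c_2=z(\gamma_3)=c_1=z(\gamma_2)$, contrary to the definition of a flip. □

**Lemma 8.** *Let $q$ be valid, and let $H'\subseteq H$ be inclusion-minimal with $L(q)\subseteq L(H')$. The trace on $q$ of each $p\in H'$ has weight at most $2k$. If $k\le2s-3$, it has weight at most 1.*

*Proof.* Let $P$ be this trace and $\omega$ its weight. By minimality, some $z\in L(P)$ is an instance of no trace of another member of $H'$. Each of the $\omega(s-1)$ flips of $z$ at bound positions of $P$ leaves $L(P)$. Its result is therefore an instance of one of the at most $k-1$ other traces. Lemma 7 gives $\omega(s-1)\le2(k-1)$.

If $\omega\ge2$, consider the $2s-2$ flips at two fixed bound positions. By Lemma 7, at most one pair of them can share a trace. Hence $k-1\ge2s-3$. □

**Corollary 9.** *Let $k\le2s-3$ and let $q$ be spurious. There are a variable $Y$ of $q$ and distinct patterns $p_c\in H$, $c\in\Sigma$, such that*
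$$q\{Y/c^*\}\preceq p_c\qquad\text{and}\qquad L(q)\cap L(p_c)=L(q\{Y/c^*\}).$$

*Proof.* In a minimal cover of $q$, every trace has weight exactly 1. So it prescribes the functor of one variable and nothing else. If every variable had a functor that is not prescribed for it, some instance of $q$ would be uncovered. □

We call $Y$ a *pivot* of $q$ and $(p_c)$ its *family*. If $k<s$, then $k\le 2s-3$ and no family can exist, so there are no spurious patterns. This is the compactness used in [4, 10].

**Lemma 10.** *If $S$ is a finite set of patterns and $lg(S)$ is not valid, then $lg(S')$ is not valid for some $S'\subseteq S$ with $|S'|\le4k$.*

*Proof.* Let $q=lg(S)$ and $t\in L(q)-L(H)$. Fix a witness for $t$ against each member of $H$. Each of the at most $2k$ witness positions is a function position of $q$, or lies at or below a variable position of $q$. Let $A$ be the set of variable positions that arise in this way.

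Start $S'$ with one member of $S$. For each $\alpha\in A$, add at most one member to make $\alpha$ a variable position of $lg(S')$. Then, while two positions of $A$ carry the same variable in $lg(S')$ but not in $q$, add a member with different subterms at these positions. Each such addition refines a partition of $A$, so there are at most $2k-1$ of them. Thus $|S'|\le4k$.

Now $lg(S')$ has a ground instance $t'$ with $t'|_\alpha=t|_\alpha$ for all $\alpha\in A$. Since $t'\in L(q)$, it also agrees with $t$ at the function positions of $q$. By Lemma 3, $t'\notin L(H)$. □

### 4.3 The algorithm for any alphabet and its correctness and complexity

If $k<s$, Merge solves the problem. So let $k\ge s$. We read the examples one at a time, and compress $k+1$ valid patterns to $k$ whenever necessary. The compression cuts the patterns into pieces and regroups the pieces. By Lemma 8, each piece has a short description.

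Put $N=4k^4$. Let $\mathcal R$ be the set of tuples indexed by $\mathbb Z_N$ that have weight at most $2k$, up to renaming. Such a tuple is specified by listing its bound positions from the top down. Each occupies one of at most $N+2kr$ places, and carries one of $s$ symbols or one of at most $k$ repeated variables. Hence $\mathcal R$ can be listed in time $(kr)^{O(k)}$.

For a tuple $z$, let $z\langle X\rangle$ be $z$ with its component $z_X$ replaced by a fresh variable. The procedures appear in Figure 1.

```
Procedure Prune(S, m)
  if lg(S) is valid then return {lg(S)};
  if m = 0 then return the empty set;
  find an inclusion-minimal S' ⊆ S such that lg(S') is not valid;
  return the union of Prune(S − {u}, m − 1) over all u ∈ S';

Procedure Compress(q_0, ..., q_k; T')
  rename the q_i apart, and let U be the set of their variables;
  for each h ∈ ℋ(U, N) do
    C := the empty set;
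    for each nonempty I ⊆ {0, ..., k} and each choice of R^i ∈ ℛ (i ∈ I) do
      let z^i be the tuple for q_i whose component X is component h(X) of R^i;
      S := {q_i[z^i] | i ∈ I} ∪ {q_i[z^i⟨X⟩] | i ∈ I, X a variable of q_i};
      C := C ∪ Prune(S, 2k(k+1));
    if some set of at most k members of C covers T' then return it;
```

**Fig. 1.** Procedures for reducing $k+1$ valid patterns to $k$

**Lemma 11.** *Prune$(S,m)$ returns at most $(4k)^m$ patterns, all valid, in time $(4k)^m$ times a polynomial in the size of $S$. If all but at most $m$ members of $S$ are instances of some $p\in H$, then one returned pattern generalizes every instance of $p$ in $S$.*

*Proof.* The set $S'$ is found by trying to delete each member of $S$ once. It has at most $4k$ members by Lemma 10, which gives the bounds. Since $lg(S')$ is not valid, some $u\in S'$ is not an instance of $p$. The last claim follows by induction on $m$, using the call that deletes $u$. □

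**Lemma 12.** *Let $q_0,\dots,q_k$ be valid patterns with at most $n$ symbols each that cover $T'\subseteq T$. Then Compress returns at most $k$ valid patterns covering $T'$, in time $(kr)^{O(k^3)}n^{O(1)}$.*

*Proof.* For each $i$, fix a minimal $H_i\subseteq H$ with $L(q_i)\subseteq L(H_i)$. For $p\in H_i$, let $P^{i,p}$ be the trace of $p$ on $q_i$. Let $U_{i,p}$ be the set of variables of $q_i$ whose components in $P^{i,p}$ contain a bound position. By Lemma 8, $|U_{i,p}|\le2k$. These sets together contain at most $k(k+1)\binom{2k}{2}<N$ pairs. By Proposition 2, some $h$ is injective on each of them. Consider the iteration for this $h$.

Fix $p\in H$ such that $I=\{i\mid p\in H_i\}$ is nonempty. For $i\in I$, define $R^i$ by $R^i_{h(X)}=P^{i,p}_X$ for $X\in U_{i,p}$, with distinct fresh variables in all other components. It has the same weight as $P^{i,p}$, so $R^i\in\mathcal R$. Consider the set $S$ built from these choices.

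The tuple $z^i$ agrees with $P^{i,p}$ on $U_{i,p}$. All other components of $P^{i,p}$ are variables occurring once. Hence Proposition 1 shows that, up to renaming,
$$lg\bigl(\{q_i[z^i]\}\cup\{q_i[z^i\langle X\rangle]\mid X\notin U_{i,p}\}\bigr)=q_i[P^{i,p}]\preceq p.$$
Thus at most $\sum_{i\in I}|U_{i,p}|\le2k(k+1)$ members of $S$ fail to be instances of $p$. By Lemma 11, $C$ contains a pattern that generalizes $q_i[P^{i,p}]$ for all $i\in I$.

Take one such pattern for each $p$. Since $L(q_i)=\bigcup_{p\in H_i}L(q_i[P^{i,p}])$, these at most $k$ patterns cover $T'$.

For the time bound, every set $S$ has polynomial size. For each $h$, the set $C$ has at most $2^{k+1}|\mathcal R|^{k+1}(4k)^{2k(k+1)}=(kr)^{O(k^2)}$ members. So it has $(kr)^{O(k^3)}$ subsets of size at most $k$. □

**Theorem 13.** *With a subset oracle for any $H\in\mathcal{TP}^k$ covering $T$, at most $k$ valid patterns covering $T$ can be found in time $(kr)^{O(k^3)}n^{O(1)}$.*

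*Proof.* For $k<s$, use Merge. Otherwise, maintain at most $k$ valid patterns covering the set $T'$ of examples read so far. Add each new example as a pattern, and call Compress if there are now $k+1$ patterns. Then replace each pattern $q$ by $lg(T'\cap L(q))$. This preserves validity and coverage, and leaves at most $n$ symbols in each pattern. Lemma 12 applies to each of the at most $n$ calls. □

### 4.4 The algorithm for $k$ close to $|\Sigma|$ and its correctness and complexity

In this subsection, let $k=s+d$ with $d\ge0$ and $s\ge2d+5$. Then $k\le2s-3$, so Corollary 9 applies. We assume that the oracle is minimally consistent. Each $p\in H$ then has a *private* example, that is, a member of $T$ covered by $p$ and by no other member of $H$.

If Merge fails, it has produced a spurious pattern, whose family contains all but at most $d$ members of $H$. We shall use this pattern to distribute examples among its family, and find the other members of $H$ by enumeration.

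**Lemma 14.** *Let $q\{Y/c^*\}\preceq p$ and $t\in L(q)-L(p)$. A witness (W1) $\alpha$ for $t$ against $p$ satisfies $q|_\alpha=Y$ and $p(\alpha)=c$. For a witness (W2) $\alpha,\beta$, the symbol $c$ is a constant and $\{q|_\alpha,q|_\beta\}=\{Y,c\}$.*

*Proof.* Put $q'=q\{Y/c^*\}$. In case (W1), $q'(\alpha)=p(\alpha)\ne t(\alpha)$. So $\alpha$ is a function position of $q'$ but not of $q$, and the claim follows.

In case (W2), $q'|_{\alpha_0}=q'|_{\beta_0}$. If this subterm were a fresh variable $Z_i$ of $c^*$, both $\alpha_0$ and $\beta_0$ would be $i$-th children of occurrences of $Y$. This would give $t|_{\alpha_0}=t|_{\beta_0}$, which is false. So both are positions of $q$, and $\{Y/c^*\}$ unifies $q|_{\alpha_0}$ and $q|_{\beta_0}$. As no $Z_i$ occurs in $q$, these subterms can differ only where one has $Y$ and the other has the constant $c$. These are also the only common positions at which $t|_{\alpha_0}$ and $t|_{\beta_0}$ can carry different symbols. □

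**Lemma 15.** *In time $n^{O(1)}$, one can list a family $\mathcal D$ of subsets of $T$ that contains $T\cap L(p)$ for every $p\in H$.*

*Proof.* For every $B\subseteq T$ with $1\le|B|\le8$, and every set $W_0$ of at most 7 positions of a member of $B$, list
$$D(B,W_0)=\{w\in T\mid lg(B\cup\{w\})\text{ is valid and has function symbols at all positions in }W_0\}.$$

Fix $p\in H$ with private example $t$, and put $S=T\cap L(p)$. Choose a witness for $t$ against each $p'\in H-\{p\}$. We say that a witness (W1) *offers* the pair $(\alpha,p'(\alpha))$, and that a witness (W2) offers $(\alpha,t(\beta))$ and $(\beta,t(\alpha))$. There are at most $2(k-1)<4s$ offers. So the two least offered symbols $c_1,c_2\in\Sigma$ occur in at most 7 offers together. Let $W$ be the set of positions in those offers.

We claim that a pivot $Y$ of any spurious $q$ with $t\in L(q)$ occurs at a position in $W$. Choose $c\in\{c_1,c_2\}$ different from the symbol of $t$ at the occurrences of $Y$. The member $p_c$ of the family does not cover $t$. By Lemma 14, its witness offers a pair $(\alpha,c)$ with $q|_\alpha=Y$. This proves the claim.

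Let $W_0$ consist of the positions in $W$ that are function positions of $lg(S)$. For each $\alpha\in W-W_0$, choose a member of $S$ whose symbol differs from that of $t$ at some prefix of $\alpha$, possibly $\alpha$ itself. Let $B$ consist of these examples and $t$. Then $S\subseteq D(B,W_0)$, because $lg(B\cup\{w\})\preceq lg(S)\preceq p$ for $w\in S$.

Conversely, let $w\in D(B,W_0)$ and $q=lg(B\cup\{w\})$. Suppose that $q$ is spurious. By the claim, its pivot $Y$ occurs at some $\alpha\in W-W_0$. Put $c=t(\alpha)$. Then $t\in L(p_c)$, so $p_c=p$ by privacy. Hence
$$B\subseteq L(q)\cap L(p)=L(q\{Y/c^*\}).$$
All members of $B$ therefore agree at all prefixes of $\alpha$, contrary to the choice of $B$. So $q$ is an instance of a member of $H$. That member covers $t$, so it is $p$, and $w\in S$. □

Given a pattern $q$, a variable $X$ of $q$, and a list $A$ of $2d+5$ positions of $q$ with repetitions allowed, we label examples as follows. For $g\in\Sigma$, let $t_g$ be the instance of $q$ with $\hat g$ for $X$ and $a$ for every other variable. Call $g$ *admissible* for $w$ if $lg(\{t_g,w\})$ is valid. If $w$ carries one and the same admissible symbol at $d+3$ or more entries of $A$, that symbol is the *label* of $w$. Otherwise the label is any admissible symbol, if there is one.

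**Lemma 16.** *Let $q$ be spurious, with pivot $X$ and family $(p_g)$, and let $H_0$ be the rest of $H$. For some list $A$, every $w\in T-L(H_0)$ receives a label $g$ with $w\in L(p_g)$.*

*Proof.* By Corollary 9, $t_g\in L(p_b)$ if and only if $g=b$. For each $b$, apply Lemma 14 to $q$, $p_b$ and some $t_g$ with $g\ne b$. We obtain an occurrence $\alpha_b$ of $X$ such that the witness is either $\alpha_b$, with $p_b(\alpha_b)=b$, or a pair $\alpha_b,\beta_b$, with $q|_{\beta_b}=b$. Since $t_g(\alpha_b)=g$, this same witness serves for every $g\ne b$. Let $A$ list the positions $\alpha_b$ for $2d+5$ distinct symbols $b$.

Let $w\in T-L(H_0)$. Some $p_b$ covers $w$, and this $b$ is admissible. So $w$ has a label $g$, and $q'=lg(\{t_g,w\})$ is valid. Suppose that $q'\preceq p$ for some $p\in H$. Then $p\notin H_0$ since it covers $w$, and $p=p_g$ since it covers $t_g$. In this case we are done.

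It remains to exclude that $q'$ is spurious. Suppose it has pivot $Y$ and family $(p'_c)$. Then
$$p_b=p'_c,\quad b\ne g,\quad c\ne g\quad\Longrightarrow\quad c=b\ \text{ and }\ q'|_{\alpha_b}=Y.\tag{1}$$
To see this, apply Lemma 14 to $q'$, $p_b$, $t_g$ and the witness fixed above. For (W1), the conclusion is immediate. For (W2), the alternative $q'|_{\alpha_b}=c$ would give $c=t_g(\alpha_b)=g$. So $q'|_{\alpha_b}=Y$ and $c=t_g(\beta_b)=b$.

At most $d$ of the patterns $p_b$ lie outside the family $(p'_c)$. The conditions $b\ne g$ and $c\ne g$ exclude at most two more. By (1), $Y$ occurs at $d+3$ or more entries of $A$.

At all these entries $t_g$ carries $g$, and $w$ carries one symbol $v$. By Proposition 1, $v\ne g$. Thus $p'_v$ covers $w$ but not $t_g$. It follows that $p'_v=p_b$ for some $b\ne g$, and (1) gives $b=v$. Hence $w\in L(p_v)$, so $v$ is admissible. The label of $w$ would then be $v$ and not $g$, a contradiction. □

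**Theorem 17.** *If $k=s+d$, $d\ge0$ and $s\ge2d+5$, the consistency problem is solvable with a minimally consistent subset oracle in time $n^{O(d+1)}$.*

*Proof.* Run Merge, and return its result $K$ if $|K|\le k$. Otherwise try every $q\in K$, every variable $X$ of $q$, every list $A$, and every choice of at most $d$ sets from $\mathcal D$. There are $n^{O(d+1)}$ trials. In each, label the examples outside the chosen sets. Form the least generalizations of the chosen sets and of the $s$ label classes. Return these at most $k$ patterns if they form a consistent set.

By Lemmas 6, 15 and 16, some trial uses a spurious $q$, its pivot, a suitable list $A$, and the sets $T\cap L(p)$ for $p\in H_0$. In that trial all examples are covered, and each pattern formed is an instance of a member of $H$. □

### 4.5 Simulating subset queries by membership queries

A *test set* for $q$ is a set $G(q)\subseteq L(q)$, chosen independently of $H\in\mathcal{TP}^k$, such that $G(q)\subseteq L(H)$ implies that $q$ is valid. Membership queries on a test set answer the subset query for $q$. In the next two lemmas, $\ell$ is $s+r$ plus the number of symbol occurrences in $q$.

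**Lemma 18.** *If $k\ge s$, a test set can be listed in time $(kr)^{O(k)}\ell^{O(1)}$.*

*Proof.* Let $U$ be the set of variables of $q$, and let $N$ and $\mathcal R$ be as in Section 4.3. For each $h\in\mathcal H(U,N)$ and $R\in\mathcal R$, put into $G(q)$ the term obtained from $q[(R_{h(X)})_X]$ by replacing all variables by $a$.

Suppose that $q$ is not valid. Among the ground tuples $z$ with $q[z]\notin L(H)$, choose one with the fewest occurrences of symbols other than $a$. Every flip $(\gamma,a)$ lowers this number, so its result is an instance of the trace of some member of $H$. By Lemma 7, $z$ has at most $2k$ occurrences of symbols other than $a$.

Fix witnesses for $q[z]$ against all members of $H$. Let $U'$ be the set of variables of $q$ that occur at or above a witness position. Since $|U'|\le2k$, some $h$ is injective on $U'$. Put $R_{h(X)}=z_X$ for $X\in U'$, put $a$ in the other components, and then replace every occurrence of $a$ by its own fresh variable. This gives $R\in\mathcal R$. The corresponding member of $G(q)$ agrees with $q[z]$ at all witness positions, so it lies outside $L(H)$. □

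**Lemma 19.** *If $k\le2s-3$, a test set can be listed in time $\ell^{O(1)}$.*

*Proof.* Identify $\Sigma$ with $\mathbb Z_s$. Let $G(q)$ consist of all terms obtainable in the following three steps.

1. Choose $q'=q$, or $q'=q\{X/c^*\}$ for a variable $X$ and a symbol $c$.
2. Choose $i\in\mathbb Z_s$ and $h\in\mathcal H(U,s)$, where $U$ is the set of variables of $q'$. Give each $Y\in U$ the value $\hat b$, where $b=h(Y)+i$.
3. Change the value of at most one variable to another term of the form $\hat b$, and substitute the values into $q'$.

Suppose that $q$ is not valid. A *condition* is a statement "$X$ has functor $c$" or "$X$ and $Y$ have the same functor", where $X\ne Y$. The trace of each $p\in H$ whose language meets $L(q)$ has positive weight. So it has a non-variable component or two equal components. We can therefore select for each such $p$ one condition that is necessary for an instance of $q$ to lie in $L(p)$. Call a variable *heavy* if it occurs in at least $s$ distinct selected conditions. Two variables share at most one condition and $k<2s-1$, so at most one variable is heavy.

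We construct a pattern $q'$ as in step 1, and at most $k$ conditions without a heavy variable, such that every instance of $q'$ violating them all lies outside $L(H)$.

- If no variable is heavy, take $q'=q$ and the selected conditions.
- Suppose that $X$ is heavy and that "$X$ has functor $c$" is not selected for some $c$. Take $q'=q\{X/c^*\}$. Drop the conditions on $X$ alone, and replace each condition on $X$ and $Y$ by "$Y$ has functor $c$".
- Otherwise all $s$ conditions on the heavy variable $X$ alone are selected. Choose $c$ such that $q'=q\{X/c^*\}$ is not valid. At most $k-s+1<s$ members of $H$ have languages meeting $L(q')$. Select conditions for them afresh.

For random $h$ and $i$ in step 2, each condition holds with probability at most $1/s$. Since $k/s<2$, some choice satisfies at most one condition. If one is satisfied, take a variable occurring in it. This variable occurs in fewer than $s$ conditions, and with the other values fixed, each of them rules out one functor. So step 3 can make all conditions false. □

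We now obtain the main theorem.

**Theorem 20.** *The consistency problem for $\mathcal{TP}^k$ can be solved deterministically, using a minimally consistent membership oracle, within each of the following bounds.*

1. *Time $(kr)^{O(k^3)}n^{O(1)}$, for all $k$ and all finite alphabets. For this bound, an oracle for any consistent member of $\mathcal{TP}^k$ also suffices.*
2. *Time polynomial in $n$ on all instances with $k\le|\Sigma|+d$, for each fixed $d\ge0$, where $k$ and $\Sigma$ are part of the input. If $|\Sigma|\ge2d+5$, the time is $n^{O(d+1)}$.*

*Proof.* If $k<s$, Merge and Lemma 19 give time $n^{O(1)}$. Let $k\ge s$. Part 1 follows from Theorem 13 and Lemma 18. In part 2, if $s\ge2d+5$, apply Theorem 17 with $k-s$ in place of $d$, together with Lemma 19. Otherwise $k\le3d+4$, and the bound in part 1 is polynomial because $r\le n$. □

Part 1 also applies to exact learning. There, an *equivalence query* proposes a hypothesis, and receives a counterexample unless its language is $L(H)$. We use the following theorem of Frankl [9]. Suppose that $|A_i|\le x$, $|B_i|\le y$ and $A_i\cap B_i=\emptyset$ for $1\le i\le m$, and that $A_j\cap B_i\ne\emptyset$ whenever $j<i$. Then $m\le\binom{x+y}{y}$.

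**Corollary 21.** *For every fixed $k$ and every finite $\Sigma$, the class $\mathcal{TP}^k$ is exactly learnable from membership and equivalence queries, with all hypotheses in $\mathcal{TP}^k$. The time is polynomial in the size $\ell$ of the largest counterexample received so far.*

*Proof.* Starting from the empty hypothesis, always propose at most $k$ valid patterns covering the earlier counterexamples. They are found by Theorem 13 and Lemmas 18 and 19. All counterexamples $w_1,w_2,\dots$ are then positive.

Each pattern language is defined by a conjunction of statements of the forms "position $\alpha$ exists and carries $c$" and "the distinct positions $\alpha,\beta$ exist and carry equal subterms". Let $A_i$ be the set of such statements that are true of $w_i$, so that $|A_i|\le\ell^2$. Form $B_i$ by choosing, for each pattern in the $i$-th hypothesis, one of its defining statements that is false of $w_i$. Then $A_i\cap B_i=\emptyset$. For $j<i$, that hypothesis covers $w_j$, so $A_j\cap B_i\ne\emptyset$. Hence there are at most $\binom{\ell^2+k}{k}$ counterexamples. □

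## 5 Concluding remarks

Compactness is not needed for finding consistent unions of tree patterns with queries. Polynomial time is possible for every fixed $k$ over every alphabet, and for unbounded $k$ as long as $k\le|\Sigma|+O(1)$. Theorem 5 shows that, unless P = NP, the dependence on $k$ in the first result and on $k-|\Sigma|$ in the second must be superpolynomial.

Three questions remain open. The first is whether, for bounded arity, time $g(k-|\Sigma|)\,n^{O(1)}$ is achievable for some function $g$. The second is whether part 2 of Theorem 20 holds without minimality of the oracle, which we used only for the private examples in Lemma 15. The third concerns Corollary 21, which uses $\ell^{O(k)}$ equivalence queries, while $O(k\ell)$ suffice over large alphabets [4]. We do not know whether the exponent can be made independent of $k$ over small alphabets.
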